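# Rates of Convergence and Limit Distributions of the Maximum Likelihood Estimator for a Survival-Sacrifice Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the survival-sacrifice model one observes $(T_2\wedge C,\,1_{\{T_1\le C\}},\,1_{\{T_2\le C\}})$, where the onset time $T_1\sim F_1$ and the lifetime $T_2\sim F_2$ satisfy $T_1\le T_2$ and are independent of $C\sim G$. Gomes, Groeneboom and Wellner (2019) proved that the joint maximum likelihood estimator (MLE) is consistent under regularity conditions. They conjectured the rates $n^{1/2}$ for $F_2$ and $n^{1/3}$ for $F_1$.

We prove the conjecture on every interval $[0,\tau]$ with $P(C\ge\tau,T_2>\tau)>0$. With no further assumption, the MLE satisfies finite sample exponential inequalities, which give rate $n^{1/2}$ for $F_2$ in the supremum norm and rate $n^{1/3}$ for $F_1$ in $L_1(G)$. The MLE of $F_2$ is never below the Kaplan-Meier estimator. The two are asymptotically equivalent under a condition on the flat parts of $F_1$, which is also necessary if $F_2$ is continuous and $G$ is strictly increasing. Under local smoothness and positivity conditions, the MLE of $F_1$ has a Chernoff limit where $F_1>F_2$, and converges at rate $n^{1/2}$ inside intervals where $F_1=F_2$. For smooth models in which $F_1(t)-F_2(t)\ge ct$, we find the exact difference, of order $n^{-2/3}$, between the MLE of $F_2$ and the Kaplan-Meier estimator.

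**AMS subject classifications:** Primary 62G20, 62N02.

**Keywords and phrases:** MLE, survival-sacrifice model, Kaplan-Meier estimator, Lagrange multipliers, exponential inequality, Chernoff distribution.

## 1. Introduction

Let $T_1\ge 0$ be the time at which an occult disease starts and $T_2\ge T_1$ the time at which it would cause death. Their distribution functions satisfy $F_1\ge F_2$. Let $C\ge0$, with distribution function $G$, be an independent time of sacrifice or unrelated death. The data are $n$ independent copies of
$$(Y,\Delta_1,\Delta_2)=\big(T_2\wedge C,\;1_{\{T_1\le C\}},\;1_{\{T_2\le C\}}\big).$$
We write $S_j=1-F_j$ and $\Lambda_j=-\log S_j$. Hats denote the joint MLE, and $\tilde F,\tilde S,\tilde\Lambda$ refer to the Kaplan-Meier estimator of $F_2$.

Likelihood estimation in this model goes back to [2] and [16], but most of the asymptotic theory concerns two-step estimators, which first estimate $F_2$ by $\tilde F$. For the pseudo MLE of $F_1$, [7] proved consistency, and [15] obtained a global rate in a related model. For the weighted least squares estimator of [18], [6] found a Chernoff limit, together with a local minimax lower bound of order $n^{-1/3}$. [17] showed that simple estimators of this type are efficient for smooth functionals at many continuous distributions.

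For the joint MLE, Gomes, Groeneboom and Wellner [8, Theorem 4.1] proved uniform strong consistency. They assumed continuous densities, a common support for $F_1$ and $F_2$, and separation of $F_1$ from $F_2$. They conjectured that the rates are $n^{1/2}$ for $\hat F_2$ and $n^{1/3}$ for $\hat F_1$. We know of no earlier rate result for this estimator. The difficulty is that $\hat F_2$ depends on the slowly converging $\hat F_1$. A similar coupling occurs for current status data with competing risks [11].

We work on an interval $[0,\tau]$ such that
$$P(C\ge\tau,\;T_2>\tau)\ge\pi>0, \tag{1.1}$$
and write $\|\cdot\|$ for the supremum norm on $[0,\tau]$. Our main result, Theorem 4.1, assumes only (1.1). It states that
$$P\big(\|\hat F_2-F_2\|>x\big)\le Ke^{-nx^2/K},$$
with $K$ depending only on $\pi$, and gives a corresponding local inequality for $\hat F_1$. Both conjectured rates follow, as does the consistency theorem of [8] under weaker conditions.

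The proof uses the fact that $\hat F_2$ is a product-limit estimator whose risk sets are reduced by the Lagrange multipliers for the monotonicity of $\hat F_1$. We bound these multipliers by maxima of random walks and a remainder, without using any preliminary information on $\hat F_1$.

Section 2 gives the characterization and Section 3 the bounds for the multipliers. Section 4 contains the main theorem. Limit distributions are derived, under additional conditions, in Section 5. In Section 6 we determine $\hat F_2-\tilde F$ to first order in smooth models. Section 7 has some concluding remarks, and one lemma is proved in the Appendix.

## 2. Characterization of the MLE

Let $y_1<\dots<y_m$ be the distinct observation times, and put $y_0=-1$. Let $a_i,b_i,d_i$ count the observations at $y_i$ with $(\Delta_1,\Delta_2)=(0,0),(1,0),(1,1)$, respectively. Let $r_i$ count those with $Y\ge y_i$. We call an observation an *inspection* if $\Delta_2=0$ and a *death* otherwise. The MLE maximizes
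$$\sum_{i=1}^m\Big\{a_i\log S_1(y_i)+b_i\log\big(S_2(y_i)-S_1(y_i)\big)+d_i\log\big(S_2(y_{i-1})-S_2(y_i)\big)\Big\}$$
over possibly defective survival functions $S_1\le S_2$.

Let $k$ be the last index with $a_k>0$, or $k=0$ if there is none. The likelihood does not decrease if mass of $F_2$ at a time without deaths is moved to the next death time, or to infinity if there is none. Nor does it decrease if $S_1(y_i)$ is set to zero for $i>k$. By *the MLE* we therefore mean any measurable choice of a maximizer consisting of right-continuous step functions with jumps at the $y_i$, such that $\hat S_2$ jumps only at deaths and $\hat S_1(y_i)=0$ for $i>k$.

Define
$$\hat h_i=1-\frac{\hat S_2(y_i)}{\hat S_2(y_{i-1})},\qquad \tilde h_i=\frac{d_i}{r_i},\qquad \hat\rho_i=\log\frac{\hat S_2(y_i)}{\hat S_1(y_i)},$$
with $\hat\rho_i=\infty$ for $i>k$. Also put
$$\phi(u)=\frac1{e^u-1},\qquad \psi_i(u)=b_i\phi(u)-a_i,$$
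where $b_i\phi(0)=0$ if $b_i=0$. Each $\psi_i$ is nonincreasing.

**Lemma 2.1.** *There are numbers $\mu_1,\dots,\mu_m\ge0$ and $\mu_{m+1}=0$ such that*
$$\hat h_i=d_i/(r_i-\mu_i)\quad\text{if } d_i>0, \tag{2.1}$$
$$\mu_{i+1}-\mu_i\ge\psi_i(\hat\rho_i),\quad\text{with equality if }\hat\rho_i>0, \tag{2.2}$$
$$\mu_i>0\ \Longrightarrow\ \hat S_1(y_i)=\hat S_1(y_{i-1})>0. \tag{2.3}$$
*Moreover $\mu_i\le r_i-d_i$.*

*Proof.* For a candidate obeying our conventions, let $h_i$ be the discrete hazards of $S_2$. For $i\le k$ put $z_i=-\log(1-h_i)$ and $u_i=\log\{S_2(y_i)/S_1(y_i)\}$, with $u_0=0$. These are finite whenever the log likelihood is, and the log likelihood equals
$$\sum_{i\le m}\{d_i\log h_i+(r_i-d_i)\log(1-h_i)\}+\sum_{i\le k}\{b_i\log(1-e^{-u_i})-a_iu_i\}.$$
For $i>k$ the $h_i$ are free, so $\hat h_i=\tilde h_i$ and we take $\mu_i=0$. For $i\le k$ the constraints are $u_i\ge0$ and $z_i+u_i-u_{i-1}\ge0$. They are linear, so the Karush-Kuhn-Tucker conditions hold. Let $\mu_i$ be the multiplier of the second constraint. Differentiation in $z_i$ gives (2.1), differentiation in $u_i$ gives (2.2), and (2.3) is complementary slackness. Summing (2.2) gives $\mu_i\le\sum_{j\ge i}a_j\le r_i-d_i$. □

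Product-limit formulas with adjusted risk sets are familiar from the two-sample problem under stochastic ordering [4]. The logarithmic parametrization is the one behind the geometric programming approach of [14].

For an interval $I$, put $\Gamma(I)=\sum_{y_i\in I}(\hat h_i-\tilde h_i)$. By (2.1), $\hat h_i-\tilde h_i=\mu_i\hat h_i/r_i\ge0$. Comparing the two product-limit formulas gives the following.

**Corollary 2.1.** *For every sample and every $t\ge0$,* $\ 0\le\hat F_2(t)-\tilde F(t)\le\Gamma([0,t])$.

## 3. Bounds for the Lagrange multipliers

Assume (1.1), and fix $\varepsilon>0$ and an integer $1\le L\le n\pi/4$. Let $\mathcal F$ be the $\sigma$-field generated by the $n$ pairs $(Y,\Delta_2)$. Let $N(t)$ count the subjects with $C\ge t$ and $T_2>t$. Then $N$ is $\mathcal F$-measurable and $N(y_i)=r_i-d_i$. By the binomial Chernoff bound, the event
$$\Omega_0=\{N(\tau)\ge n\pi/2\}$$
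has probability at least $1-e^{-n\pi/8}$.

Put $\rho=\Lambda_1-\Lambda_2$, with $\rho=\infty$ where $S_1=0$. Write $\rho_j=\rho(y_j)$ and $R_j=e^{-\rho_j}$. Given $\mathcal F$, the indicators $\Delta_1$ are independent, and an inspection at $y_j$ has $\Delta_1=0$ with probability $R_j$. Allowing empty sums, define
$$V_i=\max_{p\le i}\sum_{j=p}^{i-1}\psi_j(\rho_j+\varepsilon),\qquad U_i=\max_{q\ge i-1}\sum_{i\le j\le q,\ \rho_j>\varepsilon}\{-\psi_j(\rho_j-\varepsilon)\}.$$

**Lemma 3.1.**

(i) *For all real $z$, both $P(U_i\ge z\mid\mathcal F)$ and $P(V_i\ge z\mid\mathcal F)$ are at most $e^{-\varepsilon z}$.*

(ii) *Let $x>0$, and let $\mathcal I$ be an $\mathcal F$-measurable set of indices carrying $M$ inspections. Put $\psi_j^\pm=\psi_j(-\log(R_j\pm x))$. Then*
$$E\Big[\exp\Big(\mp\frac x6\sum_{j\in\mathcal I}\psi_j^\pm\Big)\Bigm|\mathcal F\Big]\le e^{-Mx^2/12},$$
*provided $R_j\le1-2x$ on $\mathcal I$ in the case of $\psi^+$, and $R_j>x$ on $\mathcal I$ in the case of $\psi^-$.*

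*Proof.* Consider one inspection, with true parameter $\rho$ and $R=e^{-\rho}$. Its contribution $\psi(u)$ is the derivative of the concave Bernoulli log likelihood $\log p_u$. Hence
$$E\exp\{(u-\rho)\psi(u)\}\le E(p_u/p_\rho)\le1.$$
Take $u=\rho\pm\varepsilon$. Part (i) follows from the maximal inequality for nonnegative supermartingales, as in Lundberg's ruin bound.

For (ii), put $R'=R\pm x$ and $w=1/(1-R')\ge1$. The contribution is $\psi=w(R'-1+\Delta_1)$. In both cases $x\le 1-R'$ and $1-R\le2(1-R')$. Thus
$$|\psi|\le1/x,\qquad E\psi=\pm xw,\qquad E\psi^2=w^2\{R(1-R)+x^2\}\le3w.$$
Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $Ee^{\mp x\psi/6}\le1-x^2w/12\le e^{-x^2/12}$. □

Next we reduce every risk set by the fixed amount $L$. For $t$ with $N(t)>L$, put
$$S^{(L)}(t)=\prod_{y_i\le t}\Big(1-\frac{d_i}{r_i-L}\Big),\qquad \xi(t)=\log\frac{S^{(L)}(t)}{S_2(t)},$$
and define the $\mathcal F$-measurable variable
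$$D=\sup\{\xi(t)-\xi(s):\ 0\le s\le t,\ s\le\tau,\ N(t)>L\}.$$
Here $t$ may exceed $\tau$. This will control the influence of late observations on the MLE in $[0,\tau]$.

**Lemma 3.2.** *For $x>0$,*
$$P\Big(\Omega_0\cap\Big\{\max\big(D,\|\tilde\Lambda-\Lambda_2\|\big)>2x+\frac{6L}{n\pi}\Big\}\Big)\le2e^{-Lx}.$$

The proof is in the Appendix. Now put
$$A_i=L+U_i+V_i,\qquad \beta_j=\frac{b_j}{\rho_j+\varepsilon},\qquad \omega=2D+2\varepsilon .$$
If $d_i>0$, let $J_i$ be the set of indices $1\le j<i$ such that
$$\hat S_1(y_j)=\hat S_1(y_i)>0,\qquad \hat\rho_j\ge\rho_j-\omega,\qquad \Lambda_1(y_i)\le\Lambda_1(y_j)+\omega.$$
Since $\hat S_2$ jumps at $y_i$, we have $\hat\rho_j>0$ for $j\in J_i$. If $d_i=0$, let $J_i$ be empty.

**Lemma 3.3.** *Almost surely on $\Omega_0$, the following hold whenever $y_i\le\tau$.*

(i) *If $\hat\rho_i+D+\varepsilon<\rho_i$, then $\mu_l\le L+U_l$ for $l=i$ and $l=i+1$.*

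(ii) *If $d_i>0$, then $\mu_i\le A_i+\omega\sum_{j\in J_i}\beta_j/\hat\rho_j$.*

*Proof.* Write $e_j=\hat\rho_j-\rho_j$. Suppose that $j<q$, $y_j\le\tau$ and $\mu_{j+1},\dots,\mu_q>L$. By (2.3), $\hat S_1$ is constant and positive on $[y_j,y_q]$. So $q\le k$, and almost surely $S_1(y_q)>0$. Also $N(y_q)\ge\mu_q>L$. By (2.1),
$$\hat\rho_q-\hat\rho_j=\log\frac{\hat S_2(y_q)}{\hat S_2(y_j)}\le\log\frac{S^{(L)}(y_q)}{S^{(L)}(y_j)}.$$
Subtracting $\rho_q-\rho_j$ gives
$$e_q\le e_j+D-\{\Lambda_1(y_q)-\Lambda_1(y_j)\}. \tag{3.1}$$
Thus the error can increase by at most $D$ while the multipliers stay above $L$.

(i) We may assume $\mu_l>L$. Let $q\ge l$ be maximal with $\mu_l,\dots,\mu_q>L$. By the hypothesis and (3.1), $0\le\hat\rho_j<\rho_j-\varepsilon$ for $l\le j\le q$. By (2.2),
$$\mu_l\le\mu_{q+1}-\sum_{j=l}^q\psi_j(\hat\rho_j)\le L-\sum_{j=l}^q\psi_j(\rho_j-\varepsilon)\le L+U_l.$$

(ii) We may assume $\mu_i>L$ and, by (i), $e_i\ge-D-\varepsilon$. Since $\hat S_1(y_i)\le\hat S_2(y_i)<1$, (2.3) shows that there is a last index $1\le p<i$ with $\mu_p\le L$. For $p\le j<i$ we have $\hat S_1(y_j)=\hat S_1(y_i)$, and hence $\hat\rho_j>0$. So (2.2) holds with equality, and
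$$\mu_i\le L+\sum_{j=p}^{i-1}\psi_j(\hat\rho_j).$$
If $e_j\ge\varepsilon$, then $\psi_j(\hat\rho_j)\le\psi_j(\rho_j+\varepsilon)$. If $e_j<\varepsilon$, then (3.1) gives
$$(\varepsilon-e_j)+\{\Lambda_1(y_i)-\Lambda_1(y_j)\}\le\omega,$$
so $j\in J_i$. In that case the bound $|\phi'(u)|=\{2\sinh(u/2)\}^{-2}\le u^{-2}$ yields
$$\psi_j(\hat\rho_j)-\psi_j(\rho_j+\varepsilon)\le b_j\Big(\frac1{\hat\rho_j}-\frac1{\rho_j+\varepsilon}\Big)\le\frac{\omega\beta_j}{\hat\rho_j}.$$
Summation proves (ii). □

The factor $1/\hat\rho_j$ can be large where $F_1$ is close to $F_2$. It cancels when we sum against $\hat h_i$, which is why no separation condition is needed. For an interval $I\subset[0,\tau]$, put
$$\theta_j(I)=\sum_{i:\ y_i\in I,\ j\in J_i}\frac{\hat h_i}{\hat\rho_j},\qquad \nu_\eta(s)=P\big(s<T_2\le\tau,\ \Lambda_1(T_2)\le\Lambda_1(s)+\eta\big).$$

**Corollary 3.1.** *On $\Omega_1=\Omega_0\cap\{\max_iA_i\le n\pi/4\}$,*
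$$\Gamma(I)\le\frac8{n^2\pi^2}\sum_{y_i\in I}d_iA_i+\frac{4\omega}{n\pi}\sum_j\beta_j\theta_j(I). \tag{3.2}$$
*Here $\theta_j(I)\le1$ for all $j$. If $\omega<\rho_j<\infty$, then also*
$$\theta_j(I)\le\frac{\nu_\omega(y_j)+2\|\hat F_2-F_2\|}{\hat S_2(\tau)\,(\rho_j-\omega)}. \tag{3.3}$$

*Proof.* From $r_i(\hat h_i-\tilde h_i)=\mu_i\hat h_i$ and Lemma 3.3(ii),
$$(r_i-A_i)(\hat h_i-\tilde h_i)\le A_i\tilde h_i+\omega\hat h_i\sum_{j\in J_i}\beta_j/\hat\rho_j.$$
On $\Omega_1$ we have $r_i-A_i\ge n\pi/4$ and $\tilde h_i\le2d_i/(n\pi)$, which gives (3.2).

Let $i$ be the largest index in the sum defining $\theta_j(I)$. Since $h\le-\log(1-h)$ and $\hat S_1(y_i)=\hat S_1(y_j)$,
$$\hat\rho_j\theta_j(I)\le\hat\Lambda_2(y_i)-\hat\Lambda_2(y_j)=\hat\rho_j-\hat\rho_i\le\hat\rho_j.$$
Finally, all times in that sum lie in an interval of $F_2$-measure $\nu_\omega(y_j)$, and each $\hat h_i$ is at most the jump of $\hat F_2$ divided by $\hat S_2(\tau)$. This gives (3.3). □

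Lemma 3.1(i) and $1-e^{-\rho}\le\rho$ give
$$E(A_i\mid\mathcal F)\le L+2/\varepsilon,\qquad E(\beta_j\mid\mathcal F)\le a_j+b_j. \tag{3.4}$$
If $L\le n\pi/12$, a union bound gives
$$P(\Omega_1^c)\le e^{-n\pi/8}+2ne^{-n\pi\varepsilon/12}. \tag{3.5}$$

## 4. Consistency and rates of convergence of the MLE

In the next theorem the distributions may have atoms and flat parts, and $F_1$ may equal $F_2$ on any set. An inequality of the type in part (i) was proved for the Kaplan-Meier estimator in [1].

**Theorem 4.1.** *Assume (1.1). There is a constant $K$, depending only on $\pi$, such that the following hold for all $n\ge1$ and $x>0$.*

(i) $\ P\big(\|\hat F_2-F_2\|>x\big)\le Ke^{-nx^2/K}$.

(ii) *If $0\le s\le t\le\tau$ and $\gamma=P(s\le C\le t)$, then*
$$P\big(\hat F_1(s)>F_1(t)+x\big)+P\big(\hat F_1(t)<F_1(s)-x\big)\le Ke^{-n\gamma x^2/K}.$$

*Proof.* (i) Let $n^{-1/2}\le\varepsilon\le\pi/24$ and $L=\lceil n\varepsilon\rceil\le2n\varepsilon$. We claim that, outside an event of probability at most $Ke^{-n\varepsilon^2/2}$, the event $\Omega_1$ occurs and
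$$\max\big(D,\|\tilde\Lambda-\Lambda_2\|\big)\le\frac{14\varepsilon}\pi,\qquad \sum_id_iA_i\le4n^2\varepsilon,\qquad \sum_j\beta_j\le3n.$$

For $\Omega_1$, use (3.5) and $n\pi\varepsilon/12\ge\sqrt n\,\pi/24+n\varepsilon^2$. The first inequality is Lemma 3.2 with $x=\varepsilon$.

For the second, $E(e^{\varepsilon U_i/2}\mid\mathcal F)\le2$ by Lemma 3.1(i). Jensen's inequality then gives $E\exp\{\varepsilon\sum_id_iU_i/(2n)\}\le2$. Hence $P(\sum_id_iU_i>n^2\varepsilon)\le2e^{-n\varepsilon^2/2}$, and the same holds for the $V_i$.

For the third, given $\mathcal F$, the variable $\varepsilon\sum_j\beta_j$ is a sum of at most $n$ independent terms in $[0,1]$, each with mean at most $\varepsilon$. Since $e^z\le1+2z$ on $[0,1]$, we get $P(\sum_j\beta_j>3n)\le e^{-n\varepsilon}$. This proves the claim.

When these inequalities hold, $\omega\le30\varepsilon/\pi$, and (3.2) gives $\Gamma([0,\tau])\le392\varepsilon/\pi^2$. By Corollary 2.1,
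$$\|\hat F_2-F_2\|\le\Gamma([0,\tau])+\|\tilde\Lambda-\Lambda_2\|\le406\varepsilon/\pi^2.$$
For $x\le1$ take $\varepsilon=\pi^2x/406$. If this is less than $n^{-1/2}$, the assertion is trivial for large $K$.

(ii) We prove the bound for deviations $4x$, where $x\le1/4$. Take $\varepsilon=x/6$ and $L=\lfloor n\gamma\pi x/12\rfloor$. We may assume $L\ge1$, since otherwise the bound is trivial.

Let $y_i,\dots,y_q$ be the observation times in $[s,t]$, and let $M$ be the number of inspections there. Then $M$ is binomial with mean at least $n\gamma\pi$. By part (i), $S_2(\tau)\ge\pi$, and Lemma 3.2 applied with $x/4$, the following hold outside an event of probability at most $Ke^{-n\gamma x^2/K}$:
$$\Omega_0\text{ occurs},\qquad M\ge n\gamma\pi/2,\qquad D\le x,\qquad \|\hat\Lambda_2-\Lambda_2\|\le x.$$
Assume these, and write $\hat R_j=e^{-\hat\rho_j}$.

Suppose first that $\hat S_1(s)<S_1(t)-4x$. Let $p\le i$ be the first index with $\hat S_1(y_p)\le\hat S_1(s)$. Then $\mu_p=0$ by (2.3). For $p\le j\le q$,
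$$\hat R_j\le e^x(R_j-4x)<R_j-x,$$
so $\hat\rho_j\ge\rho_j+x>0$. Thus (2.2) holds with equality, and
$$0\le\mu_{q+1}=\sum_{j=p}^q\psi_j(\hat\rho_j)\le V_i+\sum_{j=i}^q\psi_j^-.$$
The two terms on the right are independent given $\mathcal F$. By Lemma 3.1(i) followed by (ii), their sum is nonnegative with conditional probability at most $e^{-Mx^2/12}$.

Suppose next that $\hat S_1(t)>S_1(s)+4x$. For $i\le j\le q$,
$$R_j+4x\le e^x\hat R_j\le\hat R_j+2x.$$
Hence $R_j\le1-2x$ for these $j$, which is an $\mathcal F$-measurable condition, and $\hat\rho_q+2x\le\rho_q$. Lemma 3.3(i) applies at $q$, and (2.2) gives
$$0\le\mu_i\le\mu_{q+1}-\sum_{j=i}^q\psi_j(\hat\rho_j)\le L+U_{q+1}-\sum_{j=i}^q\psi_j^+.$$
By Lemma 3.1, the right side is nonnegative with conditional probability at most $e^{Lx/6-Mx^2/12}\le e^{-n\gamma\pi x^2/36}$. □

**Corollary 4.1.**

(a) *Under (1.1), with $K$ depending only on $\pi$,*
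$$E\|\hat F_2-F_2\|\le Kn^{-1/2},\qquad E\int_{[0,\tau]}|\hat F_1-F_1|\,dG\le Kn^{-1/3}.$$

(b) *Assume (1.1) and $0<t_0<\tau$. Suppose that, near $t_0$, $F_1$ is Lipschitz and $G$ has a density bounded away from zero. Then $E|\hat F_1(t_0)-F_1(t_0)|=O(n^{-1/3})$. Almost surely, $\hat F_1-F_1=O((\log n/n)^{1/3})$ uniformly on a neighborhood of $t_0$.*

(c) *Suppose that $F_1$ and $F_2$ are continuous, that the support of $F_1$ is contained in that of $G$, and that $G(t)<1$ whenever $F_2(t)<1$. Then*
$$\sup_{t\ge0}\big\{|\hat F_1(t)-F_1(t)|+|\hat F_2(t)-F_2(t)|\big\}\to0\quad\text{a.s.}$$

*Proof.* (a) The first bound follows by integrating Theorem 4.1(i). Let $\delta=n^{-1/3}$ and $H=F_1\circ G^{-1}$. An interval $[G^{-1}(u),G^{-1}(u+\delta)]$ has $G$-mass at least $\delta$. Integrating Theorem 4.1(ii) therefore gives, for $\delta<u<G(\tau)-\delta$,
$$E\big|\hat F_1(G^{-1}(u))-H(u)\big|\le K\delta+H(u+\delta)-H(u-\delta).$$
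The integral of the right side is at most $(K+2)\delta$. The remaining values of $u\in(0,G(\tau))$ contribute at most $2\delta$.

(b) Apply Theorem 4.1(ii) to the intervals of length $n^{-1/3}$ on either side of $t_0$. For the uniform bound, apply it to a grid of mesh $(\log n/n)^{1/3}$, with $x$ a large multiple of the mesh, and use monotonicity and the Borel-Cantelli lemma.

(c) Every $\tau$ with $F_2(\tau)<1$ satisfies (1.1) for some $\pi$. So $\hat F_2\to F_2$ almost surely, uniformly on $[0,\tau]$. For $0<v<1$, every small interval $[s,t]$ around $F_1^{-1}(v)$ has positive $G$-mass and satisfies $F_2(t)<1$. By Theorem 4.1(ii), almost surely $\limsup\hat F_1(s)\le F_1(t)$ and $\liminf\hat F_1(t)\ge F_1(s)$. Using countably many $\tau$, $v$ and intervals, the assertion follows from monotonicity and the continuity of $F_1$ and $F_2$. □

The conditions of Theorem 4.1 in [8] imply those of part (c).

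## 5. Limit distributions

From now on, constants $K$ may depend on the underlying distributions. Let $W$ be standard two-sided Brownian motion, and let $Z=\operatorname{argmin}_u\{W(u)+u^2\}$ have Chernoff's distribution.

### 5.1. The lifetime distribution

Consider the condition
$$P\big(C<T_2\le\tau,\ F_1(C)=F_1(T_2)<1\big)=0. \tag{5.1}$$
It holds if $F_1$ is strictly increasing on $[0,\tau]$. It also holds if $F_1$ and $F_2$ are continuous with the same support, as assumed in [8].

**Theorem 5.1.** *Assume (1.1).*

(i) *If (5.1) holds, then $\sqrt n\,\|\hat F_2-\tilde F\|\to_p0$.*

(ii) *If $F_2$ is continuous and $G$ is strictly increasing on $[0,\tau]$, then (5.1) is also necessary for this convergence.*

*Proof.* (i) Fix $\delta>0$, and take $L=\lceil\delta\sqrt n\rceil$ and $\varepsilon=1/L$. Then $P(\Omega_1)\to1$ and $\omega=O_p(n^{-1/2})$. By (3.4), the first term of (3.2) has expectation at most $24L/(n\pi^2)$. Since $\delta$ is arbitrary, it suffices to prove $n^{-1}\sum_j\beta_j\theta_j\to_p0$, where $\theta_j=\theta_j([0,\tau])$.

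Fix $\eta>0$. By (3.3) and Theorem 4.1, with probability tending to one, $\theta_j\le\vartheta_\eta(y_j)$ whenever $\rho_j<\infty$, where
$$\vartheta_\eta(s)=\min\Big\{1,\ \frac{2(\nu_\eta(s)+\eta)}{\pi(\rho(s)-\eta)_+}\Big\}.$$
Almost surely $\beta_j\theta_j=0$ unless $y_j$ lies in $E_0=\{s\le\tau:0<\rho(s)<\infty\}$. By (3.4),
$$E\,\frac1n\sum_{y_j\in E_0}\beta_j\vartheta_\eta(y_j)\le\int_{E_0}\vartheta_\eta\,dG.$$
As $\eta\downarrow0$ we have $\nu_\eta\downarrow\nu_0$, and (5.1) implies that $\nu_0=0$ $G$-almost everywhere on $E_0$. The integral tends to zero by dominated convergence.

(ii) If (5.1) fails, there are $s_1<\dots<s_5\le\tau$ with $F_1(s_1)=F_1(s_5)<1$ and $F_2(s_1)<\dots<F_2(s_5)$. Then $\rho$ is bounded away from $0$ and $\infty$ on $[s_1,s_4]$. Put $\Sigma(I)=\sum_{y_j\in I}\psi_j(\rho_j)$ and $\eta_n=\|\hat\Lambda_2-\Lambda_2\|$, and let $y_i\in(s_2,s_3]$.

If $\hat\Lambda_1(y_i)\le\Lambda_1(s_1)$, then $\hat\rho_j\le\rho_j+\eta_n$ for $y_j\in(s_1,y_i)$. Otherwise $\hat\rho_j\ge\rho_j-\eta_n$ for $y_j\in[y_i,s_4]$, and this is positive when $\eta_n$ is small. Summing (2.2) over the relevant interval gives, with probability tending to one,
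$$\mu_i\ge\min\big\{\Sigma((s_1,y_i)),\,-\Sigma([y_i,s_4])\big\}-Kn\eta_n. \tag{5.2}$$

Given $\mathcal F$, the variables $\Sigma((s_1,s_2])$ and $\Sigma((s_3,s_4])$ and the partial sum process on $(s_2,s_3]$ are independent. After division by $\sqrt n$, the first two have nondegenerate normal limits, and the third is uniformly bounded in probability by Kolmogorov's inequality. So, for every $B$, the conditional probability that the minimum in (5.2) exceeds $B\sqrt n$ for all such $i$ is at least some $c_B>0$, with probability tending to one.

The variable $\sqrt n\|\tilde\Lambda-\Lambda_2\|$ is $\mathcal F$-measurable and, for some $B_0$, at most $B_0$ with probability at least $1/2$ for large $n$. Take $B=K(B_0+1)+1$. If the estimators were asymptotically equivalent, (5.2) would give $\mu_i\ge\sqrt n$ throughout $(s_2,s_3]$ with probability bounded away from zero. On that event,
$$\hat\Lambda_2(\tau)-\tilde\Lambda(\tau)\ge\Gamma((s_2,s_3])\ge n^{-3/2}\sum_{s_2<y_i\le s_3}d_i.$$
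The right side is of exact order $n^{-1/2}$, a contradiction. □

For continuous $F_2$, the process $\sqrt n(\tilde F-F_2)$ converges weakly on $[0,\tau]$ to
$$t\mapsto S_2(t)\,W\Big(\int_0^t\frac{dF_2(u)}{S_2(u)^2\{1-G(u-)\}}\Big);$$
see [5]. Under (5.1), $\sqrt n(\hat F_2-F_2)$ therefore has the same limit.

### 5.2. The disease onset distribution

**Theorem 5.2.** *Let $F_1$ and $G$ have continuous, strictly positive derivatives $f_1$ and $g$ near $t_0>0$.*

(i) *If $F_2$ is continuous at $t_0$ and $F_2(t_0)<F_1(t_0)$, then*
$$n^{1/3}\{\hat F_1(t_0)-F_1(t_0)\}\to_d\Big\{\frac{4f_1S_1(S_2-S_1)}{gS_2}(t_0)\Big\}^{1/3}Z.$$

(ii) *If $F_1=F_2$ near $t_0$, then $\hat F_1(t_0)-F_1(t_0)=O_p(n^{-1/2})$. If also (5.1) holds for some $\tau>t_0$, then $\sqrt n\{\hat F_1(t_0)-\tilde F(t_0)\}\to_p0$.*

*Proof.* Condition (1.1) holds for $\tau$ slightly larger than $t_0$.

(i) We use a version of Groeneboom's switch relation; see [10]. Put $\lambda=f_1/S_1$ and $\sigma^2=gS_1S_2/(S_2-S_1)$, evaluated at $t_0$. Let $\ell_v=\Lambda_1(t_0)+vn^{-1/3}$, with $v$ in a bounded set. By Corollary 4.1 there is a fixed neighborhood $\mathcal N$ of $t_0$ on which, with probability tending to one, both $\hat\rho_j$ and $\ell_v-\hat\Lambda_2(y_j)$ are bounded away from zero. Define
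$$X_n(v,u)=n^{-1/3}\sum_{t_0\le y_j<t_0+un^{-1/3}}\psi_j\big(\ell_v-\hat\Lambda_2(y_j)\big),$$
where for $u<0$ we take minus the sum over $[t_0+un^{-1/3},t_0)$.

By Theorem 4.1(i), the argument of $\psi_j$ equals $\rho_j+\ell_v-\Lambda_1(y_j)+O_p(n^{-1/2})$, uniformly in $j$. Observations of type $(1,0)$ have subdensity $g(S_2-S_1)$, and $g(S_2-S_1)\phi'(\rho)=-\sigma^2$ at $t_0$. A Taylor expansion gives, uniformly on compact sets,
$$X_n(v,u)=n^{-1/3}\sum_{t_0\le y_j<t_0+un^{-1/3}}\psi_j(\rho_j)+\sigma^2\big(\tfrac12\lambda u^2-vu\big)+o_p(1). \tag{5.3}$$
Given $\mathcal F$, the inspections contribute independent, bounded, centered terms with variances $\phi(\rho_j)$. Inspections have subdensity $gS_2$, and $gS_2\phi(\rho)=\sigma^2$ at $t_0$. By the functional central limit theorem, $X_n$ converges weakly, uniformly on compact sets, to
$$X(v,u)=\sigma W(u)+\sigma^2\big(\tfrac12\lambda u^2-vu\big).$$

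Let $t_v$ be the first time at which $\hat\Lambda_1>\ell_v$, and put $u_n(v)=n^{1/3}(t_v-t_0)$. Apply Theorem 4.1(ii) with $x=n^{-1/3}$ to the intervals $t_0\pm[B/2,B]n^{-1/3}$ and let $B\to\infty$. This shows that $u_n(v)=O_p(1)$.

Define $\mu(t)=\mu_i$ for $y_{i-1}<t\le y_i$. Then $\mu(t_v)=0$ by (2.3), and (2.2) is an equality in $\mathcal N$. Moreover $\hat\rho_j>\ell_v-\hat\Lambda_2(y_j)$ exactly when $y_j\ge t_v$. Since $\psi_j$ is nonincreasing, summation on either side of $t_v$ gives
$$X_n(v,u)-X_n(v,u_n(v))\ge n^{-1/3}\mu(t_0+un^{-1/3})\ge0 \tag{5.4}$$
whenever $t_v$ and $t_0+un^{-1/3}$ lie in $\mathcal N$.

Thus $u_n(v)$ is a tight sequence of minimizers, and the limit process is continuous with a unique minimizer. By the argmax theorem [19, Theorem 3.2.2] and Brownian scaling,
$$u_n(v)\to_d v/\lambda+\{2/(\sigma\lambda)\}^{2/3}Z.$$
Now $\hat\Lambda_1(t_0)>\ell_v$ if and only if $u_n(v)\le0$. Since $Z$ is symmetric and continuous,
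$$n^{1/3}\{\hat\Lambda_1(t_0)-\Lambda_1(t_0)\}\to_d(4\lambda/\sigma^2)^{1/3}Z.$$
The delta method gives (i).

(ii) Almost surely $b_l=0$ throughout a neighborhood of $t_0$. Fix $s<t_0$ in this neighborhood, close to $t_0$. Let $y_j$ be the first inspection after $t_0$. Then $y_j-t_0=O_p(1/n)$, and $a_j>0$ with probability tending to one.

Suppose that $\hat\rho_j>0$. By (2.2), $\mu_j=\mu_{j+1}+a_j>0$, so $\hat S_1(y_{j-1})=\hat S_1(y_j)$. If $y_{j-1}>s$, it follows that $\hat\rho_{j-1}\ge\hat\rho_j>0$ and $\mu_{j-1}=\mu_j+a_{j-1}>0$. Continuing backward, we find $\hat F_1(s)=\hat F_1(t_0)$. By Corollary 4.1(b), this has probability tending to zero.

So with probability tending to one $\hat\rho_j=0$, and then
$$\hat F_2(t_0)\le\hat F_1(t_0)\le\hat F_2(y_j).$$
The assertions follow from Theorems 4.1(i) and 5.1(i), because the increments of $F_2$ and $\tilde F$ on $(t_0,y_j]$ are $O_p(1/n)$. □

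**Remark 5.1.** The limit in (i) is the one found in [6] for the weighted least squares estimator of [18]. At such points neither estimator is better than the other to first order.

## 6. The distance to the Kaplan-Meier estimator

We first find the local limit of the multipliers. Let
$$\zeta=\min_a\max_u\{2au-W(u)-u^2\}.$$
This is the gap at zero between $W(u)+u^2$ and its greatest convex minorant. It is known as the limit of the distance between a cumulative process and its envelope [3, 13].

**Lemma 6.1.** *Under the conditions of Theorem 5.2(i),*
$$n^{-1/3}\mu(t_0)\to_d(2\sigma^2/\lambda)^{1/3}\zeta.$$
*At two distinct such points the convergence is joint, with independent limits. Moreover $E\zeta=2EZ^2$.*

*Proof.* At $u=0$, the first inequality in (5.4) is an equality when $\ell_v=\hat\Lambda_1(t_0)$, and this value of $v$ is $O_p(1)$. Also $u_n(v)$ is monotone in $v$. Choosing $B$ and then $B'$ large, we therefore have
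$$n^{-1/3}\mu(t_0)=\min_{|v|\le B}\max_{|u|\le B'}\{-X_n(v,u)\}$$
with limiting probability arbitrarily close to one. For the limit process, the restrictions can likewise be removed with probability arbitrarily close to one. The continuous mapping theorem and Brownian scaling give the first assertion. For two distinct points, the sums in (5.3) involve disjoint sets of inspections and are independent given $\mathcal F$. This gives the second.

The function $Q(a)=\max_u\{2au-W(u)-u^2\}$ is convex. Its derivative is almost everywhere $2u(a)$, where the maximizer $u(a)$ is distributed as $a+Z$. Hence
$$E\{Q(0)-\zeta\}=2\int_0^\infty E\{(-Z-a)_++(Z-a)_+\}\,da=EZ^2.$$
Finally $EQ(0)=3EZ^2$ by [9]; see also [12, (1.7)]. □

**Theorem 6.1.** *Let $0<\tau<\tau'$ and $F_1(0)=G(0)=0$. Suppose that on $[0,\tau']$ the functions $F_1$ and $G$ have continuous, strictly positive derivatives, $F_2$ is Lipschitz, and $F_1(t)-F_2(t)\ge ct$ for some $c>0$. Then, uniformly in $t\in[0,\tau]$,*
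$$n^{2/3}\{\hat F_2(t)-\tilde F(t)\}\to_p 2^{4/3}\,EZ^2\;S_2(t)\int_0^t\Big\{\frac{gS_1^2S_2}{f_1(S_2-S_1)}\Big\}^{1/3}\frac{dF_2}{S_2^2(1-G)}.$$

*Proof.* Condition (1.1) holds, and almost surely there are no ties in $[0,\tau']$. Write the claimed limit as $S_2(t)\Psi(t)$. The integral is finite because its integrand is $O(u^{-1/3})$ at zero.

By Theorem 4.1, $\max_{y_i\le\tau}\hat h_i\to_p0$. Hence $\hat\Lambda_2(t)-\tilde\Lambda(t)=\{1+o_p(1)\}\Gamma([0,t])$, uniformly in $t$. As $\Gamma([0,t])$ is monotone and $\Psi$ is continuous, it suffices to prove $n^{2/3}\Gamma([0,t])\to_p\Psi(t)$ for each $t$. The assumptions imply
$$\rho(s)\ge cs,\qquad \nu_\eta(s)\le K\eta,\qquad y_i-y_j\le K\omega\ \text{ for } j\in J_i. \tag{6.1}$$

*Step 1: a neighborhood of zero.* Fix a small $\delta>0$. Split $[0,\delta]$ into dyadic intervals $(z/2,z]$ and one last interval $[0,z]$ with $n^{-1/2}\le z<2n^{-1/2}$. For the piece $I$ with right endpoint $z$, use $L=\lceil(n/z)^{1/3}\rceil\le2\sqrt n$ and $\varepsilon=1/L$. Put $\alpha_n=n^{-1/2}\log n$.

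With probability tending to one, $\|\hat F_2-F_2\|\le\alpha_n$ and, for all $O(\log n)$ pieces, $\Omega_1$ occurs and $[0,z]$ contains at most $Knz$ observations. Call this event $\Omega_2$. On it,
$$\theta_j(I)\le K(\omega+\alpha_n)/z.$$
Indeed, for a small constant $c'$, this follows from $\theta_j(I)\le1$ if $\omega+\alpha_n\ge c'z$. Otherwise $I$ is not the last piece, and by (6.1) only indices with $y_j\ge z/4$ contribute. For these, $\rho_j-\omega\ge cz/8$ and (3.3) applies.

Insert this bound in (3.2), noting that $\theta_j(I)=0$ for $y_j>z$. Condition on $\mathcal F$ and use (3.4). Since Lemma 3.2 gives $E(\omega^21_{\Omega_0})\le K/L^2$, we obtain
$$E\{\Gamma(I)1_{\Omega_2}\}\le K\big(zL/n+L^{-2}+\alpha_n^2\big)\le K\{(z/n)^{2/3}+\alpha_n^2\}.$$
Summing over the pieces yields
$$\limsup_{n\to\infty}E\{n^{2/3}\Gamma([0,\delta])1_{\Omega_2}\}\le K\delta^{2/3}, \tag{6.2}$$
with $K$ independent of $\delta$.

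*Step 2: truncation.* Take $L=\lceil n^{1/3}\rceil$ and $\varepsilon=1/L$, so that $\omega=O_p(n^{-1/3})$. Let $\delta<y_i\le\tau$. By (6.1), uniformly in $i$, the set $J_i$ has $O_p(n^{2/3})$ elements, on which $\rho_j$ and $\hat\rho_j$ are bounded away from zero with probability tending to one. The second term in Lemma 3.3(ii) is therefore uniformly $O_p(n^{1/3})$. Since $E(A_i^2\mid\mathcal F)\le KL^2$,
$$\frac1n\sum_{\delta<y_i\le\tau}d_i(n^{-1/3}\mu_i)^2=O_p(1). \tag{6.3}$$
In particular the multipliers at these deaths are uniformly $o_p(n)$. Put $w=\{S_2(1-G)\}^{-2}$. By (2.1) and the Glivenko-Cantelli theorem,
$$n^{2/3}\Gamma((\delta,t])=\frac1n\sum_{\delta<y_i\le t}d_i\,w(y_i)\,n^{-1/3}\mu_i+o_p(1). \tag{6.4}$$
By (6.3), replacing $n^{-1/3}\mu_i$ by its minimum with $B$ changes the right side by $O_p(1)/B$, where the $O_p(1)$ term does not depend on $B$.

*Step 3: averaging.* Divide $(\delta,t]$ into $O(n^{3/4})$ cells of length at most $n^{-3/4}$. Each contains $O_p(n^{1/4})$ observations, uniformly over the cells. By Corollary 4.1 the $\hat\rho_j$ are bounded away from zero on $[\delta,\tau]$ with probability tending to one. So (2.2) shows that $n^{-1/3}\mu(\cdot)$ oscillates by $o_p(1)$ on each cell, uniformly.

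The deaths have subdistribution $(1-G)\,dF_2$. By the Cauchy-Schwarz inequality, the absolute differences between their empirical and true cell masses have a sum with expectation $O(n^{-1/8})$. The truncated sum in (6.4) therefore equals
$$\int_\delta^tw(s)\,\min\{n^{-1/3}\mu(s),B\}\,\{1-G(s)\}\,dF_2(s)+o_p(1).$$
By Lemma 6.1 and bounded convergence, the variance of this integral tends to zero, because $F_2$ has no atoms. Its mean tends to
$$\int_\delta^tw\;E\min\{(2\sigma^2/\lambda)^{1/3}\zeta,B\}\,(1-G)\,dF_2,$$
where $\sigma$ and $\lambda$ now vary with the point. As $B\to\infty$, this tends to $\Psi(t)-\Psi(\delta)$. Letting $\delta\downarrow0$ and using (6.2) completes the proof. □

**Example 6.1.** Example 1 of [8], taken from [18], has $S_1(t)=e^{-t/2}$, $S_2(t)=2e^{-t/2}-e^{-t}$ and $G(t)=1-e^{-2t/5}$. Theorems 5.1(i) and 6.1 apply for every $\tau$, and Theorem 5.2(i) applies at every $t_0>0$. In Table 4 of [8], the estimated moments of $F_2$ are smaller for the MLE than for the Kaplan-Meier estimator at all sample sizes. Corollary 2.1 shows that the reverse order is impossible.

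**Example 6.2.** In Example 3 of [8], $F_1>F_2$ on $(0,1)\cup(2,3)$ and $F_1=F_2$ on $(1,2)$. Theorem 5.2 gives $\hat F_1$ a Chernoff limit at rate $n^{1/3}$ on the first set and a normal limit at rate $n^{1/2}$ on the second. This confirms the change of rate suggested by Table 3 of [8].

## 7. Concluding remarks

The rates conjectured in [8] hold, in the supremum norm for $F_2$ and in $L_1(G)$ for $F_1$, under (1.1) alone. Asymptotic equivalence with the Kaplan-Meier estimator requires more, and it can fail when deaths occur during a period without new onsets. We have not identified the limit law of $\hat F_2$ in that case.

Our rate results concern intervals satisfying (1.1). They do not cover the moments over the whole half line considered in Section 6 of [8], which would require an analysis of the MLE near the largest observation.

## 8. Appendix

*Proof of Lemma 3.2.* Define $S^{(-L)}$ like $S^{(L)}$, with $r_i+L$ in place of $r_i-L$. If $B$ is binomial with parameters $(r,q)$ and $q>0$, then
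$$E\Big(\frac{(B-L)_+}{r-L}\Big)^L\le E\frac{\binom BL}{\binom rL}=q^L\quad(r>L),\qquad E\Big(\frac{r+L}{B+L}\Big)^L\le E\prod_{l=1}^L\frac{r+l}{B+l}\le q^{-L}. \tag{8.1}$$
The last expectation equals $q^{-L}P\{\mathrm{Bin}(r+L,q)\ge L\}$.

Condition on $C_1,\dots,C_n$. Take a finite grid $s_1<s_2<\cdots$ in $\{S_2>0\}$ that contains all $C_j$ in this set, and put $s_0=-1$. Let $n_l$ count the subjects with $C\ge s_l$ and $T_2>s_{l-1}$. Given the history up to $s_{l-1}$, the variable $N(s_l)$ is binomial with parameters $n_l$ and $S_2(s_l)/S_2(s_{l-1})$. There are no inspections strictly between grid points, so the products telescope:
$$\frac{S^{(\pm L)}(s_l)}{S^{(\pm L)}(s_{l-1})}=\frac{N(s_l)\mp L}{n_l\mp L}.$$
By (8.1), both $1_{\{N>L\}}(S^{(L)}/S_2)^L$ and $(S_2/S^{(-L)})^L$ are nonnegative supermartingales along the grid, starting at one.

Apply the maximal inequality and refine the grid to a dense set. The processes are right-continuous away from the $C_j$, and almost surely $S_2>0$ wherever $N>0$. So, outside an event of probability at most $2e^{-Lx}$,
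$$\xi(t)\le x\quad\text{and}\quad\log\frac{S^{(-L)}(t)}{S_2(t)}\ge-x\qquad\text{whenever }N(t)>L. \tag{8.2}$$

Clearly $S^{(L)}\le\tilde S\le S^{(-L)}$. The function $\chi(r)=(r+L)/(r-L)$ is decreasing and exceeds one for $r>L$. Since $r_{i+1}\le r_i-d_i$,
$$\frac{S^{(-L)}(t)}{S^{(L)}(t)}=\prod_{y_i\le t}\frac{\chi(r_i-d_i)}{\chi(r_i)}\le\chi(N(t)).$$
On $\Omega_0$, for $t\le\tau$, we have $L/N(t)\le1/2$, and so $\log\chi(N(t))\le3L/N(t)\le\kappa$, where $\kappa=6L/(n\pi)$. Together with (8.2), this gives
$$-x-\kappa\le\xi\le\log(\tilde S/S_2)\le x+\kappa\quad\text{on }[0,\tau].$$
As $\xi(t)\le x$ also for $t>\tau$ with $N(t)>L$, both $D$ and $\|\tilde\Lambda-\Lambda_2\|$ are at most $2x+\kappa$. □
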